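# Majority Opinion Diffusion with Random Seeds and Adversarial Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

In Zehmakan's model of opinion diffusion, some seed nodes of a graph are black or white, and every other node takes the majority color of its colored neighbors as soon as it has any. The attackers studied so far control the seeds and their colors, the seeds only, or neither. We study the remaining case. Each node is a seed independently with probability $\alpha$. An attacker then colors a $1/2-\epsilon$ fraction of the seeds black, and wins if half of all nodes end up black.

We ask whether a large network of bounded degree can resist this attacker without being an expander. If it is planar, or excludes any fixed minor, the attacker wins with a margin $\epsilon$ independent of $\alpha$. On the $k$-dimensional grid, the critical margin for small $\alpha$ is $2^{-\Theta(k)}$. Our main result concerns networks that locally look like an infinite Cayley graph with *thin spheres*, such as the product of $\mathbb Z$ with any Cayley graph of subexponential growth. Such a network resists every margin, at suitable arbitrarily small $\alpha$, if and only if the growth is superpolynomial. In particular, one sequence of 6-regular vertex-transitive graphs resists every margin in this sense, although deleting $o(n)$ edges breaks it into pieces of size $o(n)$.

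## 1 Introduction

A company rarely decides who will be the first to try its product. Early adopters turn up by chance, and a campaign can only choose which of them to win over. If it convinces slightly fewer than half of them, can word of mouth still bring it a majority of the population?

Zehmakan [21] studied questions of this kind for three attackers. A *strong* attacker picks the early adopters and their opinions. A *moderate* attacker picks the early adopters, whose opinions are random. For a *weak* attacker both are random. Bounded degree is enough to stop the weak attacker, and also the moderate one for any fixed number of rounds. The defense offered against the strong attacker is expansion.

One combination is missing from this list: random early adopters whose opinions are chosen by the attacker. We show that bounded degree does not stop this attacker, and that expansion is not needed to stop it. In a large class of homogeneous networks, the deciding property is whether neighborhoods grow faster than every polynomial.

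### 1.1 Our Contribution

**The model.** We use the process of [21]. A set $R$ of *seeds* is colored black and white. In each round, every uncolored node with a colored neighbor permanently takes the more frequent color among its colored neighbors. Ties are broken by independent fair coins.

**Definition 1.1 (opportunistic attacker).** Each node of an $n$-node graph belongs to $R$ independently with probability (w.p.) $\alpha$. An *$(\alpha,\epsilon)$-opportunistic attacker* sees the graph and $R$, colors at most $(1/2-\epsilon)|R|$ seeds black, and colors the others white. It *wins* if at least $n/2$ nodes are black when the process ends.

A *network* is a sequence of finite connected graphs whose order $n$ tends to infinity and whose degrees are at most a constant $\Delta$. An event holds asymptotically almost surely (a.a.s.) if its probability tends to 1. We call a network

- *vulnerable* if there is an $\epsilon>0$ such that, for every $\alpha\in(0,1/2)$, the attacker can win a.a.s.;
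- *resilient* if, for every $\epsilon>0$, there are arbitrarily small $\alpha$ for which the attacker a.a.s. loses, whatever its strategy;
- *splittable* if deleting $o(n)$ edges leaves components of size $o(n)$.

**Cayley graphs.** Suppose that a network locally looks like an infinite Cayley graph $X$. If $X$ has polynomial growth, the network is vulnerable. If $X$ has superpolynomial growth and thin spheres (see Section 1.3), it is resilient, even when the attacker also decides all ties (Theorem 3.1). Grigorchuk's group then gives a 6-regular network that is both splittable and resilient.

By comparison, the spectral condition in [21, Theorem 2.2] requires degree $\Omega(1/(\alpha\epsilon^2))$ and fails for every splittable network. A strong attacker wins on all splittable networks at every margin.

**Grids.** On the $k$-dimensional grid with small $\alpha$, the attacker wins if $\epsilon\le 4^{-k-9}$ and loses if $\epsilon\ge 2k^{3/2}(16/27)^{k/4}$ (Section 4). Thus the smallest grid degree that resists margin $\epsilon$ at small $\alpha$ is $\Theta(\log(1/\epsilon))$.

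**Planar graphs.** Every network without a $K_h$ minor is vulnerable, with a margin that depends only on $h$ and $\Delta$ (Theorem 5.1). No homogeneity is assumed here.

### 1.2 Related Work

Before [21], Alon, Feldman, Lev and Tennenholtz [2] studied adversaries who place the seeds in a closely related model. Panagiotou and Reisser [19] compared its one-round and iterated versions. To our knowledge, adversarial colors on random seeds have not been considered.

Our analysis goes through the Voronoi cells of the seeds. Computing the second moment of a cell's volume from overlaps of balls goes back to Gilbert [14]. Alishahi and Sharifitabar [1], and Devroye, Györfi, Lugosi and Walk [13], showed that the variance of a Euclidean cell decays exponentially with the dimension. The estimate behind our grid theorem is an $\ell_1$ counterpart of this fact. Our main theorem needs the variance to vanish in one fixed space as the seeds become sparse. The limiting tessellations in that regime are studied in [10, 11]. David and Talmon [12] studied the balance of Voronoi cells in random graphs and expanders.

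Our group-theoretic tools are due to Tao [20] and to Breuillard, Green and Tao [8]. The coset count in Lemma 3.3 is adapted from the proof of Gromov's theorem in [8]. Blachar [7] also connects multiplicative energy with polynomial growth, in the setting of random walks. The planar result uses the sampling method of Clarkson and Shor [9].

### 1.3 Preliminaries

**Graph definitions.** We write $d(u,v)$ for distance and $\hat N_r(v):=\{u:d(u,v)\le r\}$ for the $r$-ball around $v$.

Let $\Gamma$ be an infinite group with identity $o$ and a finite symmetric generating set. Its Cayley graph $X$ joins $x$ to $xs$ for each generator $s$. Put
$$A_r:=\hat N_r(o),\qquad a_r:=|A_r|,\qquad s_r:=a_r-a_{r-1},\qquad m_r:=\max_{0\le j\le r}s_j,$$
where $a_{-1}:=0$. Note that $\hat N_r(x)=xA_r$.

The growth of $X$ is *polynomial* if $a_r=O(r^D)$ for some $D$, and *superpolynomial* otherwise. It is *subexponential* if $a_r^{1/r}\to1$. We say that $X$ has *thin spheres* if $\liminf_r m_r/a_r=0$. A network is *modeled on $X$* if, for every $r$, all but $o(n)$ nodes have an $r$-ball isomorphic to $A_r$ as a rooted graph.

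The *energy* of a finite set $A\subseteq\Gamma$ is
$$\mathcal E(A):=|\{(x,x',y,y')\in A^4:xx'=yy'\}|=\sum_{x,y\in A}|xA\cap yA|.$$

**Model definitions.** The *cell* $C(u)$ of a seed $u$ consists of the nodes for which $u$ is a nearest seed. Its *private cell* $P(u)$ consists of those for which $u$ is the only nearest seed.

**Lemma 1.2.** *If $R\neq\emptyset$, then however ties are broken, each node ends with the color of one of its nearest seeds.*

**Proof.** A node $v$ at distance $t\ge1$ from $R$ is colored in round $t$. It takes the color of one of its *parents*, the neighbors at distance $t-1$ from $R$. A nearest seed of a parent is a nearest seed of $v$, so the claim follows by induction. $\square$

**Some known results.** We use the following three theorems.

**Theorem 1.3** (Gromov [16], Bass [5], Guivarc'h [17]). *The graph $X$ has polynomial growth if and only if $\Gamma$ is virtually nilpotent, that is, has a nilpotent subgroup of finite index. In that case $a_r=\Theta(r^D)$ for an integer $D$.*

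**Theorem 1.4** (Tao [20], Breuillard–Green–Tao [8]). *For every $\omega>0$ there is $c>0$ with the following property. If a finite nonempty subset $A$ of a group has $\mathcal E(A)\ge\omega|A|^3$, then $|A\cap Hx|\ge c|A|$ for some virtually nilpotent subgroup $H$ and some element $x$.*

Indeed, [20, Theorem 5.2] gives $A',A''\subseteq A$ of size at least $\omega|A|/12$ with $|A'A''|=O(\omega^{-8}|A|)$. By [8, Corollary 1.7], $A'$ is then covered by $O_\omega(1)$ right cosets of a virtually nilpotent subgroup.

**Theorem 1.5** (sharp Young inequality, Beckner [6]). *For $f\in L^{4/3}(\mathbb R^k)$ we have $\|f*f\|_2\le(16/27)^{k/4}\|f\|_{4/3}^2$.*

By Azuma's inequality, a function of $R$ that changes by $O(1)$ when one node enters or leaves $R$ is a.a.s. within $n^{2/3}$ of its mean. We also use $4^{-\alpha}\le1-\alpha\le e^{-\alpha}$, and we write $z_+:=\max(z,0)$.

**Assumptions.** The parameters $\alpha,\epsilon\in(0,1/2)$ stay fixed while $n\to\infty$. "The attacker" means the opportunistic one.

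## 2 Gerrymandering

The average seed is worth $1/\alpha$ nodes. In this section we show that, on a splittable network, any set of seeds worth noticeably more than this average can be turned into a victory, whatever its size.

For $B\subseteq R$, let $T(B)$ be the expected final number of black nodes when $B$ is the set of black seeds. The expectation is over the tie-breaking coins. Define the *surplus*
$$\Psi:=\max_{B\subseteq R}\big(T(B)-|B|/\alpha\big).$$

**Lemma 2.1.** *Suppose that a network is splittable and $\mathbb E[\Psi]\ge gn-o(n)$. Then the attacker can win a.a.s. for every $\epsilon<g/2$.*

**Proof.** Fix $0<\eta<(g/2-\epsilon)/3$ and an integer $L$ with $(1-\alpha)^L\le\eta$. Call a node *far* if its $L$-ball has no seed. By connectivity, the expected number of far nodes is at most $\eta n$.

Define $T_L$ and $\Psi_L$ like $T$ and $\Psi$, but count black nodes after $L$ rounds. Then $\mathbb E[\Psi_L]\ge\mathbb E[\Psi]-\eta n$. The state of a node after $L$ rounds depends only on the seeds, colors and coins in its $L$-ball. So adding or removing a seed changes $\Psi_L$ and the number of far nodes by $O(1)$. Hence a.a.s. $\Psi_L\ge(g-2\eta)n$, at most $2\eta n$ nodes are far, and $|R|=\alpha n+o(n)$.

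Fix such an $R$ and a set $B$ attaining $\Psi_L$. Put
$$x:=\frac{|B|}{\alpha n},\qquad y:=\frac{T_L(B)}n,\qquad q:=\frac{1-y}2+2\eta.$$
Since $y-x\ge g-2\eta\ge4\eta$, we have $0\le q\le1/2$. Split the graph into pieces of size $o(n)$ with $o(n)$ edges between them. Independently in each piece, the attacker colors the seeds according to $B$ w.p. $1/2$, all black w.p. $q$, and all white otherwise.

Up to $o(1)$, the expected fraction of seeds that are black is
$$\frac x2+q\le\frac12-\frac g2+3\eta<\frac12-\epsilon.$$
Call a node *inner* if its $L$-ball lies in its own piece. All but $o(n)$ nodes are inner. Up to $o(n)$, the expected number of inner nodes that are black after $L$ rounds is at least
$$\Big(\frac y2+q(1-2\eta)\Big)n\ge\Big(\frac12+\eta\Big)n.$$
Both counts are sums of independent contributions from pieces of size $o(n)$, so their variances are $o(n^2)$. By Chebyshev's inequality, the attacker a.a.s. respects its budget and wins. $\square$

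**Corollary 2.2.** *On a splittable network, the attacker can win a.a.s. for every $\epsilon<g/2$ if one of the following sums has expectation at least $gn-o(n)$:*
$$\text{(i)}\ \sum_{u\in R}\big(|P(u)|-1/\alpha\big)_+,\qquad\qquad\text{(ii)}\ \sum_{u\in R}\big(1/\alpha-|C(u)|\big)_+.$$

**Proof.** For (i), color black the seeds with $|P(u)|>1/\alpha$. By Lemma 1.2, $\Psi$ is at least the sum.

For (ii), color white the set $W$ of seeds with $|C(u)|<1/\alpha$, and color the others black. If $R\ne\emptyset$, Lemma 1.2 gives
$$\Psi\ge n-\sum_{u\in W}|C(u)|-\frac{|R|-|W|}{\alpha}.$$
This is the sum in (ii) plus $n-|R|/\alpha$, which has mean zero. The event $R=\emptyset$ changes the expectation by $o(1)$. $\square$

A seed whose neighbors are all seeds has $C(u)=\{u\}$. So for fixed $\alpha$, the attacker wins with some positive margin on every splittable network. This is why the definition of resilience lets $\alpha$ depend on $\epsilon$.

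**Lemma 2.3.** *A network is splittable if it is modeled on a Cayley graph of subexponential growth, or if it excludes a fixed minor $K_h$.*

**Proof.** Both facts are standard. For the first we use ball growing, as in [4]. Given $\eta>0$, choose $r$ with $a_r<(1+\eta)^r$. Make each of the $o(n)$ nodes whose $r$-ball differs from $A_r$ a piece of its own. In the remaining graph, pick a node. For some $j<r$, its $(j+1)$-ball in that graph is at most $1+\eta$ times as large as its $j$-ball. Remove the $j$-ball as a piece, and repeat. This cuts at most $\eta\Delta n+o(n)$ edges and leaves pieces of size at most $a_r$.

For the second, every $K_h$-minor-free graph on $m$ nodes has $O_h(\sqrt m)$ nodes whose removal leaves components of size at most $2m/3$ [3]. Applying this $O_\eta(1)$ times cuts $o(n)$ edges and leaves pieces of size at most $\eta n$.

In both cases, let $\eta\to0$ slowly with $n$. $\square$

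**Strong attacker.** A strong attacker wins on every splittable network, for all $\alpha,\epsilon\in(0,1/2)$ and large $n$. It puts the white seeds inside a union $U$ of pieces with $|U|=(1/2+\epsilon)\alpha n+o(n)$. It includes the $o(n)$ outside neighbors of $U$ among the black seeds. By Lemma 1.2, white never leaves $U$.

## 3 Cayley Graphs

The goal of this section is our main result.

**Theorem 3.1.** *Consider a network modeled on an infinite Cayley graph $X$.*

*(a) If $X$ has polynomial growth, the network is vulnerable.*

*(b) If $X$ has superpolynomial growth and thin spheres, the network is resilient. This holds even if the attacker decides all ties.*

We need two lemmas. The first bounds the attacker's margin in terms of the energy of a ball. The second shows that this energy is small under the hypotheses of (b).

In $X$, let $o$ be a seed, and let every other node be a seed independently w.p. $\alpha$. Put $Y_r:=\alpha|P(o)\cap A_r|$. This variable is determined by the seeds in $A_{2r}$. So in a network modeled on $X$, for every fixed $r$ and function $\varphi$,
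$$\mathbb E\sum_{u\in R}\varphi\big(\alpha|P(u)\cap\hat N_r(u)|\big)=\alpha n\,\mathbb E[\varphi(Y_r)]+o(n).\tag{1}$$

**Lemma 3.2.** *Consider a network modeled on $X$. Suppose that for some $r$,*
$$\epsilon>\rho:=e^{-\alpha a_r}+\alpha m_r+\sqrt{\alpha^3\mathcal E(A_r)}.$$
*Then a.a.s. every coloring available to the attacker loses, however ties are broken.*

**Proof.** For a node $x$ at distance $j$ from $o$, let $D_x:=\hat N_j(x)\setminus\{o\}$, so that $|D_x|=a_j-1$. Let $I_x$ indicate that $D_x$ has no seed, which is the event $x\in P(o)$. Using $a_j-1\le a_{j-1}+m_r$ and $\alpha s_j\ge1-(1-\alpha)^{s_j}$, we get
$$\begin{aligned}\mathbb E[Y_r]=\sum_{j=0}^r\alpha s_j(1-\alpha)^{a_j-1}&\ge(1-\alpha)^{m_r}\sum_{j=0}^r\big((1-\alpha)^{a_{j-1}}-(1-\alpha)^{a_j}\big)\\&\ge1-\alpha m_r-e^{-\alpha a_r}.\end{aligned}\tag{2}$$
For any nodes $x,y$,
$$\operatorname{Cov}(I_x,I_y)=(1-\alpha)^{|D_x\cup D_y|}-(1-\alpha)^{|D_x|+|D_y|}\le\alpha|D_x\cap D_y|.\tag{3}$$
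Since $D_x\subseteq xA_r$ for $x\in A_r$, summing gives $\operatorname{Var}[Y_r]\le\alpha^3\mathcal E(A_r)$. Therefore
$$\mathbb E[(1-Y_r)_+]\le(1-\mathbb E[Y_r])_++\sqrt{\operatorname{Var}[Y_r]}\le\rho.$$

In the network, let
$$Z:=\sum_{u\in R}\big(1/\alpha-|P(u)\cap\hat N_r(u)|\big)_+.$$
By (1) and Azuma's inequality, a.a.s. $Z\le\rho n+o(n)$ and $|R|=\alpha n+o(n)$. Let $W$ be the set of white seeds in any available coloring. Private cells are disjoint, so by Lemma 1.2 the final number of white nodes is at least
$$\sum_{u\in W}|P(u)|\ge\frac{|W|}\alpha-Z\ge\Big(\frac12+\epsilon-\rho-o(1)\Big)n>\frac n2.\qquad\square$$

**Lemma 3.3.** *For every $\omega>0$ there is an integer $t$ such that, in every Cayley graph of superpolynomial growth, $\mathcal E(A_r)\ge\omega a_r^3$ implies $a_{r+t}\ge2a_r$.*

**Proof.** Theorem 1.4 gives $c=c(\omega)$ and a coset $Hx$ of a virtually nilpotent subgroup with $|A_r\cap Hx|\ge ca_r$. By Theorem 1.3, $\Gamma$ is not virtually nilpotent, so $H$ has infinite index.

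The family of cosets $\{Hxz:z\in A_j\}$ grows strictly with $j$. Otherwise it would be a finite family closed under right multiplication by the generators, and would contain every right coset of $H$. So for $t:=\lceil2/c\rceil$ there are $z_1,\dots,z_t\in A_t$ for which the cosets $Hxz_i$ are distinct. The sets $(A_r\cap Hx)z_i$ are then disjoint subsets of $A_{r+t}$. Hence $a_{r+t}\ge tca_r\ge2a_r$. $\square$

**Proof of Theorem 3.1.** Let $d$ be the degree of $X$.

(a) By Theorem 1.3, there is a $K$ with $a_{2r}\le Ka_r$ for all $r$. Given $\alpha$, take the least $r$ with $a_r\ge2/\alpha$. Then $a_{2r}\le2K(d+1)/\alpha$.

Consider a node $u$ whose $2r$-ball is isomorphic to $A_{2r}$. It is the only seed in this ball w.p. at least $\alpha(1-\alpha)^{a_{2r}}\ge\alpha g$, where $g:=4^{-2K(d+1)}$. In that case $\hat N_r(u)\subseteq P(u)$, so $|P(u)|-1/\alpha\ge1/\alpha$. The network is splittable by Lemma 2.3. Thus Corollary 2.2(i) applies with this $g$, which does not depend on $\alpha$.

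(b) Let $r$ run through a sequence along which $\tau:=m_r/a_r\to0$. Since $s_{j+1}\le ds_j$, for every fixed $t$ we have
$$a_{r+t}-a_r\le td^ts_r=o(a_r).$$
By Lemma 3.3, $\omega:=\mathcal E(A_r)/a_r^3\to0$ along the sequence. Set
$$\lambda:=\min(\tau^{-1/2},\omega^{-1/6}),\qquad\alpha:=\lambda/a_r.$$
Then $\lambda\to\infty$ and $\alpha\le\lambda\tau\to0$. The bound in Lemma 3.2 satisfies $\rho\le e^{-\lambda}+\tau^{1/2}+\omega^{1/4}\to0$, so it is eventually below any given $\epsilon$. $\square$

**Corollary 3.4.** *Let $X'$ be a Cayley graph of subexponential growth. A network modeled on the Cartesian product $X'\times\mathbb Z$ is vulnerable if $X'$ has polynomial growth, and resilient otherwise. In particular, there is a splittable resilient network of 6-regular vertex-transitive graphs.*

**Proof.** Let $a'_r$ be the ball sizes of $X'$. In the product, $s_r=a'_r+a'_{r-1}$ is nondecreasing, so $m_r=s_r$. Also $a'_r\le a_r\le(2r+1)a'_r$. Hence the product has subexponential growth, which is polynomial exactly when that of $X'$ is. Subexponential growth forces $\liminf s_r/a_r=0$. So the spheres are thin and Theorem 3.1 applies.

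Grigorchuk's group $\Gamma'$ is residually finite, is generated by four involutions, and has superpolynomial but subexponential growth [15]. Take finite quotients of $\Gamma'\times\mathbb Z$ that are injective on larger and larger balls. Their Cayley graphs form a 6-regular network modeled on $X'\times\mathbb Z$. It is splittable by Lemma 2.3. $\square$

**Tightness.** The hypothesis of thin spheres cannot be dropped from (b). When spheres are thick, many nodes have several nearest seeds, and the attacker can profit from the majority rule itself. We prove the following in Appendix A.

**Proposition 3.5.** *There are splittable networks modeled on the 3-regular tree, and all of them are vulnerable.*

## 4 Grids

Grids and tori of any fixed dimension are vulnerable by Theorem 3.1(a). We now show that the attacker's margin shrinks exponentially with the dimension.

**Theorem 4.1.** *Consider a network modeled on $\mathbb Z^k$, and let $\alpha$ be sufficiently small in terms of $k$. If $\epsilon\ge2k^{3/2}(16/27)^{k/4}$, then the attacker a.a.s. loses.*

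**Proof.** Let $U$ be the unit $\ell_1$-ball of $\mathbb R^k$. Counting lattice points in dilates of convex bodies gives, as $r\to\infty$,
$$a_r\sim r^k\operatorname{vol}(U),\qquad\mathcal E(A_r)\sim r^{3k}\,\|1_U*1_U\|_2^2.$$
In particular $m_r=o(a_r)$. By Theorem 1.5, $\lim_r\mathcal E(A_r)/a_r^3\le(16/27)^{k/2}$.

Take the least $r$ with $\alpha a_r\ge k$. As $\alpha\to0$, we have $\alpha a_r\to k$ and $\alpha m_r\to0$. The bound in Lemma 3.2 is therefore at most $e^{-k}+k^{3/2}(16/27)^{k/4}+o(1)$, which is less than $\epsilon$ for small $\alpha$. $\square$

**Tightness.** The decay is no faster than exponential. The proof is in Appendix B.

**Proposition 4.2.** *Consider a network modeled on $\mathbb Z^k$, and let $\alpha$ be sufficiently small in terms of $k$. If $\epsilon\le4^{-k-9}$, then the attacker can win a.a.s.*

## 5 Planar Graphs

Balls in a planar graph can grow exponentially, so the proof of Theorem 3.1(a) does not apply. Its conclusion still holds.

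**Theorem 5.1.** *For all $h$ and $\Delta$ there is an $\epsilon>0$ with the following property. On every $K_h$-minor-free network of maximum degree at most $\Delta$, and for every $\alpha\in(0,1/2)$, the attacker can win a.a.s.*

**Proof sketch.** The full proof is in Appendix C. We generate part of $R$ by first drawing a much denser random set $Q$ and then keeping a small constant fraction of it. A typical element of $Q$ has a cell in $Q$ much smaller than $1/\alpha$. Contracting Voronoi cells yields a minor of the graph, and this minor is sparse. We deduce that a bounded number of other elements of $Q$ suffice to keep the cell small. With constant probability they all survive. So a constant fraction of the seeds have cells of size at most $1/(2\alpha)$, and Corollary 2.2(ii) applies.

**Tightness.** Some restriction on degrees is needed. On a star, the attacker can win only if the center is a seed, which has probability $\alpha$.

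The margin must also tend to 0 as $h$ grows, even for $\Delta=7$. Given $\epsilon$, choose $\alpha$ and $r$ with $\rho<\epsilon/2$ for the 6-regular network of Corollary 3.4. Fix one large graph of this network, and join many copies of it in a chain by disjoint bridges. The result excludes a fixed minor. If the graph is large enough, fewer than $\epsilon n/2$ nodes have a $2r$-ball different from $A_{2r}$. Each of them adds at most 1 to $\mathbb E[Z]$ in the proof of Lemma 3.2, so the attacker still loses.

## 6 Conclusion

When the seeds are random, a network can withstand adversarial colors because of its local geometry alone. For networks modeled on Cayley graphs with thin spheres, this happens exactly when the growth is superpolynomial.

Our results have three limitations. First, Theorem 3.1(b) gives resilience only along a sequence of seed densities, and it gives no rate because Theorem 1.4 is ineffective. Second, we do not classify Cayley graphs with thick spheres, where Proposition 3.5 shows that the majority rule adds a second source of surplus. Third, the margin in Theorem 5.1 is very small and depends on $\Delta$. It would be interesting to know whether one absolute constant works for all planar networks of bounded degree.

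## A Proof of Proposition 3.5

The 3-regular tree is a Cayley graph of $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$. To obtain a splittable network modeled on it, take $m$ copies of a connected cubic graph of girth at least $m$, join them in a chain by $m-1$ edges, and let $m\to\infty$.

Now consider any splittable network modeled on this tree. Let $B$ contain each seed independently w.p. $3/4$, so that $\mathbb E[|B|/\alpha]=3n/4$. Fix a large $L$ and condition on $R$. Let $v$ be a node within distance $L$ of $R$ whose $(L+1)$-ball is as in the tree.

The *ancestors* of $v$ are its parents, their parents, and so on. Each ancestor has a neighbor that is colored after it, so it has at most two parents. A node with one or two parents effectively copies a uniformly random parent. By induction, each ancestor is black w.p. $3/4$, and so is $v$ unless it has three parents.

If $v$ has three parents, their colors are independent, because they are determined in different branches of the tree. Then $v$ is black w.p.
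$$3(3/4)^2-2(3/4)^3=3/4+3/32.$$

Choose $r$ with $1/2\le\alpha2^r<1$, and take $L>r$. Then $z:=(1-\alpha)^{2^r}$ lies in $[1/4,2/3]$. Each branch at $v$ has $2^r-1$ nodes within distance $r$ of $v$, and $2^r$ nodes at distance $r+1$. So w.p. at least $(z(1-z))^3\ge12^{-3}$, the ball $\hat N_r(v)$ has no seed and each branch has a seed at distance $r+1$. In that case $v$ has three parents. Therefore
$$\mathbb E[\Psi]\ge\mathbb E\big[T(B)-|B|/\alpha\big]\ge\Big(\frac3{32}\cdot12^{-3}-(1-\alpha)^L-o(1)\Big)n.$$
As $L$ is arbitrary, Lemma 2.1 applies with $g=(3/32)\cdot12^{-3}$ for every $\alpha$. $\square$

## B Proof of Proposition 4.2

We work in $\mathbb Z^k$ with the notation of Lemma 3.2, and put $Y:=\alpha|P(o)|$. Limits in this proof are taken as $\alpha\to0$ with $k$ fixed.

List the nodes as $x_1=o,x_2,\dots$ in order of distance from $o$. Then $|D_{x_i}|\ge i-1$. Grouping triples of nodes by their largest index, we obtain
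$$\mathbb E[Y]\le\sum_{i\ge1}\alpha(1-\alpha)^{i-1}=1,\qquad\mathbb E[Y^3]\le\alpha^3\sum_{i\ge1}3i^2(1-\alpha)^{i-1}\le6.$$
Applying (2) with $\alpha a_r$ tending to an arbitrarily large constant shows that $\mathbb E[Y]\to1$.

To bound the variance from below, take the largest $r$ with $\alpha a_r\le1$. All the covariances in (3) are nonnegative. For $x,y\in A_r$,
$$\operatorname{Cov}(I_x,I_y)=(1-\alpha)^{|D_x|+|D_y|}\big((1-\alpha)^{-|D_x\cap D_y|}-1\big)\ge\frac{\alpha}{16}|D_x\cap D_y|.$$
These sets $D_x$ lie in $A_{2r}$, so the Cauchy–Schwarz inequality gives
$$\sum_{x,y\in A_r}|D_x\cap D_y|\ge\frac1{a_{2r}}\Big(\sum_{x\in A_r}|D_x|\Big)^2\ge\frac1{a_{2r}}\binom{a_r}2^2.$$
Since $\alpha a_r\to1$ and $a_{2r}/a_r\to2^k$, we get $\operatorname{Var}[Y]\ge2^{-k-6}-o(1)$.

Let $V:=Y-\mathbb E[Y]$. Then $\mathbb E|V|^3\le\mathbb E[Y^3]+\mathbb E[Y]^3\le7$. By Cauchy–Schwarz again, $\mathbb E[V^2]^2\le\mathbb E|V|\cdot\mathbb E|V|^3$. Hence, for small $\alpha$,
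$$\mathbb E[(Y-1)_+]\ge\tfrac12\mathbb E|V|-o(1)\ge\frac{4^{-k-6}}{14}-o(1)>4^{-k-8}.$$
Fix such an $\alpha$. By monotone convergence, $\mathbb E[(Y_{r'}-1)_+]>4^{-k-8}$ for some $r'$. By (1) and Lemma 2.3, Corollary 2.2(i) applies with $g=4^{-k-8}$. $\square$

## C Proof of Theorem 5.1

Let $G$ be a connected $n$-node graph with no $K_h$ minor and maximum degree at most $\Delta$. By Mader's theorem [18], there is a constant $D=D(h)$ such that every simple $K_h$-minor-free graph on $m$ nodes has at most $Dm$ edges. Put
$$K:=\Delta+2,\qquad\Lambda:=(\Delta+1)^3,\qquad O(v,u):=\{z:d(v,z)<d(v,u)\}.$$
For a seed $u$, we have $v\in C(u)$ exactly when $O(v,u)$ has no seed.

Given a node set $Q$ and an integer $\ell\ge2$, call two distinct elements of $Q$ *$\ell$-close* if some ball contains both of them and at most $\ell$ elements of $Q$. Let $S(u)$ be the set of elements that are $\ell$-close to $u\in Q$. We first prove three lemmas.

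**Lemma C.1.** *For every node $v$ and $p\in(0,1)$, we have $\sum_u(1-p)^{|O(v,u)|}\le K/p$.*

**Proof.** List the nodes as $u_1=v,u_2,\dots$ in order of distance from $v$. Increasing the radius of a ball by one multiplies its size by at most $\Delta+1$. So $|O(v,u_i)|\ge i/(\Delta+1)$ for $i\ge2$. The sum is at most $1+\sum_{i\ge2}e^{-pi/(\Delta+1)}\le K/p$. $\square$

**Lemma C.2.** *For every $Q$, we have $\sum_{u\in Q}|S(u)|\le6D\ell|Q|$.*

**Proof.** We may assume $Q\neq\emptyset$. Order $Q$, and assign each node to the first of its nearest elements of $Q$. If $v$ is assigned to $u$, then so is every node on a shortest path from $v$ to $u$. So the classes are connected, and contracting them gives a minor with $|Q|$ nodes.

Suppose that a ball with center $c$ meets $Q$ in exactly $\{u,u'\}$. Let $w$ lie on a shortest path from $c$ to $u$, and let $w$ be assigned to $z$. Then $d(c,z)\le d(c,w)+d(w,u)=d(c,u)$, so $z\in\{u,u'\}$. The same holds on a shortest path from $c$ to $u'$. Thus a walk from $u$ to $u'$ stays in their two classes, and these classes are adjacent. Hence there are at most $D|Q|$ pairs that are 2-close.

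Now keep each element of $Q$ independently w.p. $1/\ell$. An $\ell$-close pair becomes a 2-close pair of the sample w.p. at least $\ell^{-2}(1-1/\ell)^{\ell-2}\ge1/(3\ell^2)$. The expected number of 2-close pairs of the sample is at most $D|Q|/\ell$. So there are at most $3D\ell|Q|$ pairs that are $\ell$-close, and each is counted twice in the sum. $\square$

Say that $v$ is *exposed* to $u\in Q$ if $S(u)\cap O(v,u)=\emptyset$.

**Lemma C.3.** *Let $Q$ contain each node independently w.p. $p\in(0,1)$. For all nodes $u,v$,*
$$\Pr[v\text{ is exposed to }u\mid u\in Q]\le(1-p)^{|O(v,u)|}+\frac{\Lambda+1}{\sqrt\ell}.$$

**Proof.** The claim is trivial for $v=u$. Otherwise, fix a shortest path $u=w_0,\dots,w_t=v$. For $1\le j\le t$, put
$$O_j:=\hat N_{j-1}(w_j),\qquad F_j:=\hat N_j(w_j),$$
and let $O_0:=\emptyset$. Both sequences of sets are increasing. We have $u\in F_j\setminus O_j$, $O_j\subseteq F_j$ and $O_t=O(v,u)$. For $j\ge2$, the inclusion $F_j\subseteq\hat N_{j+1}(w_{j-1})$ gives $|F_j|\le\Lambda|O_{j-1}|$. Also $|F_1|\le\Lambda$.

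Let $j\le t$ be the largest index with $|O_{j-1}|\le\sqrt\ell/p$. Then $|F_j|\le\Lambda\sqrt\ell/p$. By Markov's inequality, $F_j\setminus\{u\}$ contains at least $\ell$ elements of $Q$ w.p. at most $\Lambda/\sqrt\ell$.

By the choice of $j$, either $j=t$ or $|O_j|>\sqrt\ell/p$. So $O_j$ misses $Q$ w.p. at most $(1-p)^{|O(v,u)|}+e^{-\sqrt\ell}$.

If neither event occurs, the ball $F_j$ shows that any element of $O_j\cap Q$ is $\ell$-close to $u$. Such an element lies in $O(v,u)$, so $v$ is not exposed. Since $e^{-\sqrt\ell}\le1/\sqrt\ell$, the bound follows. $\square$

**Proof of Theorem 5.1.** Call a seed $u$ *crowded* if $|C(u)|\le1/(2\alpha)$. We show that the expected number of crowded seeds is at least $\kappa\alpha n$, for some $\kappa=\kappa(h,\Delta)>0$. By Lemma 2.3, Corollary 2.2(ii) then applies with $g=\kappa/2$, which proves the theorem.

Set $M:=64K$ and $\ell:=M^2(\Lambda+1)^2$. A seed whose neighbors are all seeds has $C(u)=\{u\}$ and is crowded. If $\alpha\ge1/M$, this already gives the claim with $\kappa=M^{-\Delta}$. So assume $\alpha<1/M$.

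Define $\beta$ by $(1-\beta)^2=1-\alpha$, so that $\alpha/2\le\beta\le\alpha$, and put $p:=M\beta<1$. Let $R_1$ and $Q$ be independent random sets that contain each node independently w.p. $\beta$ and $p$, respectively. Obtain $R_2$ by keeping each element of $Q$ independently w.p. $1/M$. Then $R:=R_1\cup R_2$ has the distribution of the seed set.

For $u\in Q$, define
$$f(u):=\sum_{v\text{ exposed to }u}(1-\beta)^{|O(v,u)|}.$$
By Lemma C.3 and then Lemma C.1,
$$\mathbb E\sum_{u\in Q}f(u)\le p\sum_v\sum_u\Big((1-p)^{|O(v,u)|}+\frac{(1-\beta)^{|O(v,u)|}}M\Big)\le pn\cdot\frac{2K}{M\beta}\le\frac{pn}{16\alpha}.$$
Call $u\in Q$ *good* if $f(u)\le1/(4\alpha)$ and $|S(u)|\le24D\ell$. By the last bound, the expected number of elements violating the first condition is at most $pn/4$. By Lemma C.2, the same holds for the second. So the expected number of good elements is at least $pn/2$.

Condition on $Q$ and let $u$ be good. We have $\{u\}\cup S(u)\subseteq R_2$ w.p. at least $M^{-24D\ell-1}$. Condition also on such an $R_2$. A node $v$ can now belong to $C(u)$ only if it is exposed to $u$ and $O(v,u)\cap R_1=\emptyset$. So the conditional expectation of $|C(u)|$ is at most $f(u)\le1/(4\alpha)$. By Markov's inequality, $u$ is crowded w.p. at least $1/2$.

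The expected number of crowded seeds is therefore at least
$$\frac{pn}{4}\,M^{-24D\ell-1}\ge\frac{M^{-24D\ell}}8\,\alpha n.$$
Taking $\kappa:=\min(M^{-\Delta},M^{-24D\ell}/8)$ completes the proof. $\square$
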